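# On diverse ranking *via* sorting, with and without noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorting scores learnt with a convex loss is known to be inconsistent for metrics that reward diversity, such as the Expected Reciprocal Rank (ERR). This paper determines how much is lost: *what fraction of the optimal value can score-and-sort guarantee?* We study cascade metrics and all scores that depend continuously on the distribution of the supervision. This covers convex surrogates of any dimension.

Without noise, on large collections, no such scores have a better guarantee than expected relevance, which ignores diversity. Even many scoring functions followed by a perfect reranker do not help, unless they retrieve a number of items linear in the size of the collection. With noise, a convex loss with one score per item, followed by a Gumbel perturbation and a sort, achieves a ratio given by an explicit equation. For binary relevance and large collections, this ratio is optimal among all continuous scores and all randomizations that respect their order. For the ERR of a list of $n$ items, the best ratio is $\Theta(1/\ln n)$ without noise and $(1+o(1))/\ln\ln n$ with noise.

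## 1 Introduction

Most ranking systems compute one score per item and sort. When the value of an item does not depend on the items above it, this is justified by the probability ranking principle [20]. Metrics that reward diversity violate this premise, since a second document on the same meaning of an ambiguous query is worth less than the first [7, 8, 11]. Score-and-sort is nevertheless used for these metrics, in the hope that scores computed from the whole list can account for redundancy [24].

Calauzènes and Usunier [4] characterized the ranking losses for which this can be done exactly. They proved that three properties are equivalent: a convex surrogate is consistent, a regression is consistent, and optimal scores can be chosen continuous. The ERR has none of them [4, 5]. One direction they left open is to give up exact optimality and find what can still be guaranteed for diversification with efficient inference. We therefore ask: *how close to optimal can a diverse ranking obtained by score-and-sort be?*

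To our knowledge, existing results do not answer this question. The impossibility theorems of [4, 5, 19] concern exact consistency, and do not exclude that some convex loss is always within one percent of the optimum. Struminsky et al. [22] bound the inconsistency of given quadratic surrogates. Submodular optimization gives a ratio $1-1/e$ [2, 18], with algorithms that do not sort a single vector of continuous scores. The closest positive result comes from mechanism design: Dughmi [14] selects an unordered set of $k$ items with ratio $1-1/e$ by solving a convex program and sampling from its solution.

In Section 3, we show that the best ratio of continuous scores is exactly that of sorting by expected relevance. It equals $1/k$ for the probability of a relevant item in the top $k$. The bound extends to several scoring functions followed by an arbitrary reranker.

Section 4 contains our main result, the optimal ratio when the sort is randomized. Consider binary relevance and a discount of total weight $W$. Noise raises the best ratio from $1/W$ to an explicit number $\rho\ge 1/(3+\ln W)$. This ratio is attained by a convex loss with Gumbel noise. As the collection grows, no continuous scores and no other order-respecting randomization improve on it.

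The scores in our impossibility results may use the entire distribution of the supervision, unlimited computation, and the identity of the items. The last point is the main difficulty. Symmetric scores are defeated by duplicating items, as in symmetry gap arguments [23], but general scores can favor one copy. We use fixed-point theorems to construct, for any given scores, a distribution on which breaking the symmetry does not help.

## 2 Preliminaries: Cascade metrics and approximate calibration

### 2.1 Cascade metrics

A ranking is a permutation $\sigma$ of $[n]$, where $\sigma(t)$ is the item at rank $t$. The supervision is a vector of grades $y\in\mathcal Y=\Gamma^n$. The set $\Gamma\subset[0,1]$ is finite, contains $0$, and has largest element $\gamma>0$.

A *discount* with cutoff $k\le n$ is a sequence $1=w_1\ge\dots\ge w_k>0$, with $w_t=0$ for $k<t\le\infty$. We write $W_j=w_1+\dots+w_j$ and $W=W_k$. The *cascade metric*, to be maximized, is

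$$U(y,\sigma)=\sum_{t=1}^k w_t\,y_{\sigma(t)}\prod_{t'<t}\big(1-y_{\sigma(t')}\big)=\mathbb E\,w_{\tau(A_y,\sigma)}.\tag{1}$$

Here the random set $A_y$ contains each item $i$ independently with probability $y_i$. The quantity $\tau(A,\sigma)$ is the rank of the first item of $A$, with $\tau(\emptyset,\sigma)=\infty$.

The usual examples are the following:

- Success@$k$: $\Gamma=\{0,1\}$ and $w_t=1$.
- The ERR [7]: $w_t=1/t$. For $\Gamma=\{0,1\}$, it is the reciprocal rank.
- The $\alpha$-DCG [11], up to a factor $\alpha$: $\Gamma=\{0,\alpha\}$ and $w_t=1/\log_2(1+t)$.

Intent-aware versions average $U$ over the intents of a query, which amounts to drawing the intent as part of $y$.

Our ratios are expressed through the function

$$g(x)=\sum_{t=1}^k w_t\,x(1-x)^{t-1}=\sum_{t=1}^k(w_t-w_{t+1})\big(1-(1-x)^t\big).\tag{2}$$

It is a concave increasing bijection of $[0,1]$, with $g'>0$ on $[0,1)$. By (1), $U$ is nondecreasing in $y$, so $U\le g(\gamma)$.

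### 2.2 Scoring rules, decoders and ratios

Let $\mathcal Q$ be the simplex of distributions over $\mathcal Y$. For $q\in\mathcal Q$, let $u(q,\sigma)=\mathbb E_q U(Y,\sigma)$ and $u^*(q)=\max_\sigma u(q,\sigma)$. For a random ranking, $u$ also averages over the ranking.

As usual in the study of calibration, we work conditionally on the input $x$, with $q=P(\cdot|x)$. A *scoring rule* is a map $f:\mathcal Q\to\mathbb R^n$. A *decoder* $D$ maps a vector of scores to a possibly random ranking. The decoder $\mathrm{sort}$ orders items by decreasing score and breaks ties by increasing index.

**Definition 1.** *The ratio $r(D)$ of a decoder is the supremum of the numbers $r$ with the following property. For every $\epsilon>0$, there is a continuous scoring rule $f$ such that*

$$\forall q\in\mathcal Q,\qquad u\big(q,D(f(q))\big)\ge r\,u^*(q)-\epsilon .$$

All our hard distributions satisfy $u^*(q)\ge\gamma/(2k)$, whatever $f$ is. The term $\epsilon$ can therefore be ignored when we bound $r(D)$ from above.

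### 2.3 Convex surrogates

**Definition 2.** *A convex surrogate consists of a convex set $C\subseteq\mathbb R^d$, a loss $\Phi:\mathcal Y\times C\to\mathbb R_+$ that is convex in its second argument, and a continuous map $\psi:C\to\mathbb R^n$ that outputs the scores. Let $\phi(q,z)=\mathbb E_q\Phi(Y,z)$ and $\underline\phi(q)=\inf_z\phi(q,z)$. The surrogate is $r$-calibrated for $D$ if for every $\epsilon>0$ there is $\delta>0$ such that, for all $q$ and $z$,*

$$\phi(q,z)\le\underline\phi(q)+\delta\quad\Longrightarrow\quad u\big(q,D(\psi(z))\big)\ge r\,u^*(q)-\epsilon .$$

The dimension $d$ is arbitrary, and minimizers need not exist or be unique. The next lemma is a standard partition-of-unity argument. Convexity and topology are combined in a related way in [10].

**Lemma 3.** *For every convex surrogate and $\delta>0$, there is a continuous $z:\mathcal Q\to C$ with $\phi(q,z(q))\le\underline\phi(q)+\delta$ for all $q$. Consequently, if the surrogate is $r$-calibrated for $D$, then $r\le r(D)$.*

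*Proof.* Given $q_0$, choose $z_0$ with $\phi(q_0,z_0)<\underline\phi(q_0)+\delta$. For any $\eta\in(0,1)$, all $q$ close enough to $q_0$ satisfy $q\ge(1-\eta)q_0$ coordinatewise. Since $\Phi\ge0$, this gives $\underline\phi(q)\ge(1-\eta)\underline\phi(q_0)$. As $\phi(\cdot,z_0)$ is continuous, $z_0$ is $\delta$-optimal on an open neighborhood of $q_0$.

Cover $\mathcal Q$ by finitely many such neighborhoods, and average their points with a subordinate partition of unity. The average is $\delta$-optimal by convexity. For the last claim, take $f=\psi\circ z$. $\square$

The same proof applies to convex losses that aggregate a fixed number of independent labels per input, as in [13].

## 3 Sorting without noise

Let

$$\beta=\frac{g(\gamma)}{\gamma W}=\frac1W\sum_{t=1}^k w_t(1-\gamma)^{t-1}.$$

When $\gamma=1$, this is $1/W$.

**Theorem 4.** *For every $K\in[k]$, with $N=\lfloor n/K\rfloor$,*

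$$\beta\;\le\; r(\mathrm{sort})\;\le\;\frac{g(\gamma)+\sum_{j\ge1}w_{jN+1}}{\gamma W_K}.$$

*The lower bound is attained by the expected relevance $f(q)=\mathbb E_qY$, and the square loss $\|z-y\|^2$ is $\beta$-calibrated. In particular, $r(\mathrm{sort})=\beta$ whenever $n\ge k^2$.*

In [4], regression, convex surrogates and continuous scores are shown to be exactly optimal for the same losses. Theorem 4 shows that on cascade metrics they also have the same approximation ratio.

### 3.1 A fixed-point construction

Let $B_1,\dots,B_K$ be consecutive blocks of $N$ items, one for each intent, and let $v$ be a probability vector on $[K]$. Let $a$ consist of one probability vector on each block.

We define $q_a\in\mathcal Q$ as follows. Draw an intent $j\sim v$ and an independent $\theta$ uniform in $(0,1)$. Give grade $\gamma$ to the items $i\in B_j$ such that $a_i>\theta\max_{i'\in B_j}a_{i'}$, and grade $0$ to all other items.

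The map $a\mapsto q_a$ is continuous. We call $i$ *active* if $a_i>0$. Other items always have grade $0$. Placing an item of $B_j$ with largest $a_i$ at rank $j$, for each $j$, gives

$$u^*(q_a)\ge\gamma\sum_{j=1}^Kv_jw_j.\tag{3}$$

The following lemma lets us choose the active items as a function of the scores that they will receive.

**Lemma 5.** *Let $f$ be a continuous scoring rule. Let $Z_i\subseteq\mathbb R^n$ be closed sets such that $\bigcup_{i\in B_j}Z_i=\mathbb R^n$ for every $j$. Then there is $a$ such that $f(q_a)\in Z_i$ for every active item $i$.*

*Proof.* Map $a$ to the set of all $a'$ whose active items $i$ all satisfy $f(q_a)\in Z_i$. This set is a product of nonempty faces of simplices, so it is nonempty, compact and convex. The graph of the map is closed, because $a\mapsto f(q_a)$ is continuous and the $Z_i$ are closed. Kakutani's theorem gives a fixed point. $\square$

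*Proof of Theorem 4.* **Upper bound.** Take $v$ uniform, and $Z_i=\{s:s_i=\min_{i'\in B_j}s_{i'}\}$ for $i\in B_j$. At the point given by Lemma 5, each active item has the lowest score of its block.

Order the blocks by decreasing lowest score, with ties broken by index. An active item of the $(j+1)$-th block in this order is ranked after all $jN$ items of the previous blocks. Its intent therefore yields at most $w_{jN+1}$. The intent of the first block yields at most $g(\gamma)$. The value of the sorted ranking is thus at most $\big(g(\gamma)+\sum_{j\ge1}w_{jN+1}\big)/K$, while $u^*\ge\gamma W_K/K$ by (3). If $n\ge k^2$ and $K=k$, the sum vanishes.

**Lower bound.** Let $\mu_1\ge\dots\ge\mu_n$ be the sorted coordinates of $\mathbb E_qY$. The product in (1) lies between $(1-\gamma)^{t-1}$ and $1$. Hence $u^*(q)\le\sum_tw_t\mu_t$, and sorting by $\mathbb E_qY$ yields at least

$$\sum_tw_t\mu_t(1-\gamma)^{t-1}\ge\beta\sum_tw_t\mu_t,$$

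by Chebyshev's sum inequality with weights $w_t$.

A $\delta$-minimizer of the square loss is within $\sqrt\delta$ of $\mathbb E_qY$ in each coordinate. The item it places at rank $t$ has expected grade at least $\mu_t-2\sqrt\delta$, so the bound decreases by at most $2W\sqrt\delta$. $\square$

The intents of $q_a$ are disjoint, and a ranking that achieves (3) is immediate to find. Ideal rankings of structured instances can even be obtained by sorting suitable scores [16]. The obstruction comes from continuity alone.

### 3.2 Several scoring functions and reranking

A natural remedy is to use several scoring functions, each meant to capture one intent [9], and to rerank the items they retrieve. A *top-$L$ set* of a score vector is a set of $L$ items with largest total score.

**Theorem 6.** *Let $f_1,\dots,f_m$ be continuous scoring rules. Let $L\ge k$ and $\epsilon\in(0,1]$, and assume $mL\le\epsilon n/(6k^2)$. There are $q\in\mathcal Q$ with $u^*(q)\ge\gamma/(2k)$, and top-$L$ sets $S_h$ of $f_h(q)$, such that every ranking $\sigma$ whose first $k$ items lie in $S_1\cup\dots\cup S_m$ satisfies*

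$$u(q,\sigma)\le(1+\epsilon)\,\beta\,u^*(q).$$

The reranker may know $q$. For fixed $k$, improving on $\beta$ therefore requires $mL=\Omega(n)$, which is the order of retrieving everything.

Theorem 6 chooses how ties are broken, as in the definition of calibration of [4]. An arbitrarily small change of the scores makes each $S_h$ the unique top-$L$ set. A finite convex loss on $\mathbb R^{m\times n}$ is continuous, so the changed scores remain near-minimizers. With Lemma 3, the bound thus applies to such losses under any tie-breaking rule.

With $m=L=k$, the theorem also covers decoders that score each pair of a rank and an item and compute a maximum-weight matching. Indeed, if rank $h$ is matched outside $S_h$, then some item of $S_h$ is free and can replace its item.

*Sketch of proof.* Fixed blocks no longer work, since each rule could take care of one block. We instead place the items on a cycle, and let the intents be arcs of the cycle. Rotating all items does not change the distribution. A Borsuk–Ulam theorem then gives a configuration in which the top-$L$ sets of each rule are, on average, spread evenly around the cycle. This forces enough ties to concentrate all of them near one point. The full proof is in Appendix A. $\square$

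## 4 Sorting with noise

We now allow any randomization that is compatible with the order of the scores. The *exposure* of item $i$ is $\mathbb E\,w_{\sigma^{-1}(i)}$.

**Definition 7.** *A decoder $D$ is order-respecting if, for all $s\in\mathbb R^n$ and all items $i,j$:*

- *if $s_i=s_j$, the law of $D(s)$ is invariant under the exchange of $i$ and $j$;*
- *if $s_i>s_j$, the exposure of $i$ is at least that of $j$.*

*We denote by $r_{\rm noise}$ the supremum of $r(D)$ over order-respecting decoders.*

Sorting $s+\xi$, with uniformly broken ties, is order-respecting for every exchangeable noise vector $\xi$, even if its law depends on $s$. Indeed, when $s_i\ge s_j$, exchanging the noises and tie-breaking priorities of $i$ and $j$ gives $i$ a rank at least as good as the one $j$ had.

Independent standard Gumbel noise gives the Plackett–Luce distribution [25], which is common in learning to rank [3]. We denote this decoder by $\mathrm{PL}$.

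For $K\in[k]$, let $\rho_K(\gamma)$ be the unique solution $r\in(0,1/\gamma]$ of $\sum_{j\le K}g^{-1}(\gamma rw_j)=\gamma$. The central quantity is $\rho=\rho_k(1)$, which is the solution of

$$\sum_{j=1}^k g^{-1}(\rho\,w_j)=1.\tag{4}$$

**Theorem 8.** *For every $K\in[k]$,*

$$\rho\;\le\;r(\mathrm{PL})\;\le\;r_{\rm noise}\;\le\;\rho_K(\gamma)+\frac{3KW}{\gamma W_K\sqrt{\lfloor n/K\rfloor}}.$$

*The lower bound is attained by a convex surrogate with one variable per item. In particular, if $\gamma=1$, then*

$$\rho\le r_{\rm noise}\le\rho+\frac{3k}{\sqrt{\lfloor n/k\rfloor}}.$$

For binary relevance and every discount, the optimal ratio thus converges to $\rho$ as the collection grows. For $\gamma<1$, monotonicity of $g^{-1}$ gives $\rho_k(\gamma)\le\rho/\gamma$, so the two bounds agree within a factor $\gamma$ in the limit. For the usual five-grade ERR, $\gamma=15/16$.

### 4.1 The convex surrogate

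Let $C$ be the set of positive probability vectors $p$ on $[n]$, let $\psi(p)=\ln p$, and write $p(A)=\sum_{i\in A}p_i$. Define

$$\Phi(y,p)=1-\mathbb E\,g\big(p(A_y)\big).\tag{5}$$

This loss is convex because $g$ is concave. For binary relevance, it is a function of the total softmax mass of the relevant items. Inference is a single sort.

For Success@$k$, (5) is the objective of Dughmi's $k$-bounded lottery [14], an instance of convex rounding [15], and its ratio is due to him. Our loss averages these objectives over cutoffs. The new parts of Theorem 8 are the ratio (4) for general discounts and the matching upper bound.

**Proposition 9.** *For all $q\in\mathcal Q$ and $p\in C$,*

$$\rho\,u^*(q)-u\big(q,\mathrm{PL}(\ln p)\big)\le\phi(q,p)-\underline\phi(q).$$

*Proof.* The ranking $\mathrm{PL}(\ln p)$ has the law of the order of first appearance of the items in an i.i.d. sequence drawn from $p$. The rank of the first item of $A$ is at most the index of the first draw in $A$, which is geometric with parameter $p(A)$. By (1) and (2),

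$$u\big(q,\mathrm{PL}(\ln p)\big)\ge1-\phi(q,p).$$

Now let $\sigma$ be optimal for $q$, and set $p^*_{\sigma(t)}=g^{-1}(\rho w_t)$ for $t\in[n]$. By (4), $p^*$ is a probability vector. Keeping only the first item of $A$ gives $g(p^*(A))\ge\rho\,w_{\tau(A,\sigma)}$ for every $A$. The loss (5) is continuous on the closed simplex, so $1-\underline\phi(q)\ge\rho\,u^*(q)$. Adding the two inequalities gives the result. $\square$

With Lemma 3, this proves the lower bound of Theorem 8. Integrating over the input also gives a linear excess risk bound: for every data distribution, the value of a learnt ranker is at least $\rho$ times the optimal value, minus its excess surrogate risk.

### 4.2 Optimality of Gumbel noise

*Sketch of proof of the upper bound.* Let $\lambda$ be the $N$-th largest score. Lemma 5 gives a distribution in which no active item has a score above $\lambda$, and at most one per intent has a score below $\lambda$. These exceptions receive little exposure.

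All other active items are tied, so every order-respecting decoder puts them in uniformly random order. The shape of the noise is then irrelevant. If intent $j$ owns a fraction $p_j$ of the tied items, it yields at most about $g(\gamma p_j)$. For $\gamma=1$, this is the quantity that (5) optimizes. A suitable choice of the weights $v_j$ shows that no choice of the $p_j$ beats (4). The full proof is in Appendix B. $\square$

### 4.3 Values for usual metrics

**Corollary 10.**

1. *For every discount, $\rho\ge1/(3+\ln W)$.*
2. *For Success@$k$, $\rho=1-(1-1/k)^k$.*
3. *For the $\alpha$-DCG, $\rho\ge1/8$.*
4. *For the ERR with fixed $\gamma$, as $k\to\infty$ and uniformly in $n\ge k$,*

$$r(\mathrm{sort})\sim\frac{c_\gamma}{\ln k},\qquad r_{\rm noise}\sim\rho\sim\frac1{\ln\ln k},$$

*where $c_\gamma=\ln(1/\gamma)/(1-\gamma)$ and $c_1=1$.*

The proof is in Appendix C. Point 4 includes full lists, where $k=n$, and shows that point 1 is asymptotically tight.

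| Metric | Best ratio without noise | Best ratio with noise |
|---|---|---|
| Any discount, $\gamma=1$ | $1/W$ | $\rho$, the solution of (4) |
| Success@$k$ | $1/k$ | $1-(1-1/k)^k$ |
| $\alpha$-DCG@$k$ | $\Theta(\ln k/k)$ | $\Theta(1)$ |
| ERR@$k$ | $\sim c_\gamma/\ln k$ | $\sim1/\ln\ln k$ |

*Table 1: Optimal ratios of continuous scores, and of convex surrogates, on large collections.*

Up to a constant factor, the guarantee holds for all metrics with diminishing returns. Write $\sigma[t]=\{\sigma(1),\dots,\sigma(t)\}$. The proof of the next statement is in Appendix D.

**Proposition 11.** *Let $\mathcal Y$ be any finite set, and let $U(y,\sigma)=\sum_t(w_t-w_{t+1})F_y(\sigma[t])$, where each $F_y$ is monotone and submodular with $F_y(\emptyset)=0$. There is a convex surrogate with one variable per item that is $(1-1/e)\rho$-calibrated for $\mathrm{PL}$.*

## 5 Discussion and conclusion

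For cascade metrics with a deterministic sort, no design of the convex loss improves on the worst-case guarantee of regression on relevance. Retrieving with several scoring functions does not change this. Randomizing the sort does, and Gumbel noise with the loss (5) is an optimal way of doing so. For the ERR, a factor $\ln\ln k$ remains. General algorithms reach $1-1/e$ [2], so this factor is the cost of ordering the items by one continuous score.

Our impossibility results concern the worst conditional distribution. For a convex surrogate, they give a data distribution on which it fails at every input. A non-convex method fitted to one data distribution may still confine its failures to inputs of small probability. The positive results hold in expectation over the noise. We have not determined the exact value of $r_{\rm noise}$ for $\gamma<1$.

## Broader Impact

Rankings that repeat the dominant meaning of a query serve other users poorly. Our results identify a structural cause of this behavior and a simple remedy. The guarantee is on the average value over users, and does not imply fair treatment of each group.

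# A Proof of Theorem 6

We equalize histograms with a cyclic Borsuk–Ulam theorem, a method familiar from necklace splitting [1].

**The topological tool.** Let $b$ be a prime and $J=m(b-1)+1$. Let $E$ be the $J$-fold join of $\mathbb Z_b$. A point $x\in E$ consists of a probability vector $(t_1,\dots,t_J)$ and residues $c_1,\dots,c_J\in\mathbb Z_b$, where $c_l$ is forgotten when $t_l=0$. The group $\mathbb Z_b$ acts on $E$ by adding the same residue to every $c_l$. It acts on $V=\{z\in\mathbb R^{\mathbb Z_b}:\sum_cz_c=0\}$ by shifting coordinates.

Dold's theorem [12; 17, Theorem 6.2.6] states that, for a nontrivial finite group, there is no continuous equivariant map from a $d$-connected space to a finite complex of dimension at most $d$ on which the action is free. The space $E$ is compact and $(J-2)$-connected. The unit sphere of $V^m$ has dimension $J-2$, and the action on it is free because $b$ is prime. Hence

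$$\text{every continuous equivariant map }E\to V^m\text{ has a zero.}\tag{6}$$

**Step 1: the distributions.** Let $R=\lceil2L/\epsilon\rceil\le3L/\epsilon$. By Bertrand's postulate, we can choose the prime $b$ in $[kR,2kR]$. Then

$$kJ\le kmb\le6k^2mL/\epsilon\le n.$$

Label $kJ$ of the items by the pairs $(l,j)\in[J]\times\{0,\dots,k-1\}$. At $x\in E$, the item $i=(l,j)$ has *intensity* $a_i=t_l/\max_{l'}t_{l'}$ and *color* $c(i)=c_l+jR\in\mathbb Z_b$. The remaining items have intensity $0$. The color of an item of intensity $0$ is never used.

To define $q_x$, draw $c$ uniformly in $\mathbb Z_b$ and an independent $\theta$ uniformly in $(0,1)$. Give grade $\gamma$ to the items with $a_i>\theta$ and $c(i)\in\{c,\dots,c+R-1\}$, and grade $0$ to the others. The map $x\mapsto q_x$ is continuous and invariant under $\mathbb Z_b$.

For some $l$, the $k$ items $(l,j)$ have intensity $1$. Since $b\ge kR$, their colors are at cyclic distance at least $R$ from each other. Each of them has grade $\gamma$ with probability $R/b$, and these events are disjoint. Ranking these items first gives

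$$u^*(q_x)\ge\gamma WR/b\ge\gamma/(2k).\tag{7}$$

**Step 2: equalizing the colors.** Let $\eta>0$ and $h\in[m]$. Consider the distribution over sets $S$ of $L$ items with probabilities proportional to $\exp\big(\sum_{i\in S}f_h(q_x)_i/\eta\big)$. Let $\pi^\eta_{h,i}(x)$ be the probability that $i\in S$. Define the histogram

$$H^\eta_h(x)=\sum_i\pi^\eta_{h,i}(x)\,a_i\,e_{c(i)}\in\mathbb R^{\mathbb Z_b},$$

where $(e_c)$ is the canonical basis. The map $x\mapsto a_ie_{c(i)}$ is continuous and equivariant, and $\pi^\eta_{h,i}$ is continuous and invariant. Applying (6) to the orthogonal projections of the $H_h^\eta$ on $V$ gives a point $x_\eta$ at which all $m$ histograms are constant vectors.

Let $\eta\to0$ along a sequence for which $x_\eta$ converges to some $x$ and the $m$ distributions over sets converge. We take $q=q_x$. By continuity of $f_h$, the $h$-th limit distribution is supported on top-$L$ sets of $f_h(q)$. Its inclusion probabilities $\pi_{h,i}$ sum to $L$. There are therefore constants $\kappa_h$ such that

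$$\forall c\in\mathbb Z_b,\qquad\sum_{i:\,c(i)=c}\pi_{h,i}\,a_i=\kappa_h\le L/b.\tag{8}$$

**Step 3: choosing the sets.** Call an item *poor* if its intensity is at most $L/b$ or its color belongs to $\{0,\dots,L-1\}$. We show that each $f_h(q)$ has a top-$L$ set $S_h$ of poor items.

If $\kappa_h=0$, every set in the support of the limit distribution contains only items of intensity $0$, and we take one of them.

Suppose $\kappa_h>0$, and let $\lambda$ be the $L$-th largest score. Let $S'$ be the set of items with score above $\lambda$, so that $|S'|<L$. These items have $\pi_{h,i}=1$, so their intensity is at most $L/b$ by (8). Again by (8), each of the colors $0,\dots,L-1$ is carried by an item with $\pi_{h,i}a_i>0$, and such an item has score at least $\lambda$. At least $L-|S'|$ of these $L$ items lie outside $S'$, and thus have score exactly $\lambda$. Adding $L-|S'|$ of them to $S'$ gives $S_h$.

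**Step 4: the value of poor items.** A poor item has a positive grade only if $\theta<L/b$ or if the arc $\{c,\dots,c+R-1\}$ meets $\{0,\dots,L-1\}$. This event has probability at most $(R+2L)/b\le(1+\epsilon)R/b$. Since $U\le g(\gamma)$, a ranking whose first $k$ items are poor satisfies

$$u(q,\sigma)\le(1+\epsilon)\,g(\gamma)R/b\le(1+\epsilon)\,\beta\,u^*(q),$$

where the last inequality follows from (7). $\square$

# B Proof of the main result

It remains to prove the last inequality of Theorem 8. We first compare sampling with and without replacement.

**Lemma 12.** *Order $M$ items uniformly at random, and let $\tau$ be the position of the first item of a fixed subset $A$. Then $\mathbb E\,w_\tau\le g(|A|/M)+2W/M$.*

*Proof.* Let $x=|A|/M$. We claim that $\mathbb P(\tau>t)\ge(1-x)^t-2t/M$ for all $t\ge1$. This is trivial for $t>M/2$.

For $t\le M/2$, we have $\mathbb P(\tau>t)=\prod_{l=0}^{t-1}(1-x_l)$, where $x_l=\min\{1,|A|/(M-l)\}$ satisfies $x\le x_l\le x+2xl/M$. Replacing the factors one at a time gives

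$$(1-x)^t-\mathbb P(\tau>t)\le(1-x)^{t-1}\sum_{l=0}^{t-1}(x_l-x)\le tx(1-x)^{t-1}\,\frac tM\le\frac tM.$$

The last step holds because $tx(1-x)^{t-1}$ is a binomial probability.

The lemma follows from the claim, from (2), and from the identities $\mathbb E\,w_\tau=\sum_t(w_t-w_{t+1})\mathbb P(\tau\le t)$ and $\sum_tt(w_t-w_{t+1})=W$. $\square$

Fix a continuous scoring rule $f$, an order-respecting decoder $D$, and $K\in[k]$. We use the distributions $q_a$ of Section 3.1, with $N=\lfloor n/K\rfloor$.

**Step 1: the weights of the intents.** Let $x_j=g^{-1}(\gamma\rho_K(\gamma)w_j)$ for $j\in[K]$. These numbers are positive, nonincreasing, and sum to $\gamma$.

If $K=1$, set $v_1=1$. Otherwise all $x_j$ are smaller than $1$, and we let $v$ be the probability vector proportional to $(1/g'(x_j))_j$. It is nonincreasing because $g$ is concave. Chebyshev's sum inequality gives

$$\sum_jv_jw_j\ge W_K/K.\tag{9}$$

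For all $p_1,\dots,p_K\ge0$ with sum at most $1$, we have

$$\sum_jv_j\,g(\gamma p_j)\le\sum_jv_j\,g(x_j)=\gamma\rho_K(\gamma)\sum_jv_jw_j.\tag{10}$$

For $K=1$, this is the monotonicity of $g$. For $K\ge2$, use the tangent bound $g(\gamma p_j)\le g(x_j)+g'(x_j)(\gamma p_j-x_j)$. The product $v_jg'(x_j)$ is positive and does not depend on $j$, and $\sum_j(\gamma p_j-x_j)\le0$.

**Step 2: forcing a tie.** Let $\lambda(s)$ be the $N$-th largest coordinate of $s$, which is continuous in $s$. For $i\in B_j$, define the closed set

$$Z_i=\big\{s:\ s_i\le\lambda(s),\ \text{ and }\ s_{i'}\ge\lambda(s)\text{ for all }i'\in B_j\text{ with }i'<i\big\}.$$

Fewer than $N$ coordinates exceed $\lambda(s)$, so each block has a first item $i$ with $s_i\le\lambda(s)$. For this item, $s\in Z_i$. Lemma 5 therefore applies.

Let $a$ be the point it provides, and set $s=f(q_a)$ and $\lambda=\lambda(s)$. Every active item has score at most $\lambda$. If $i<i'$ are active items of the same block, then $s\in Z_{i'}$ gives $s_i\ge\lambda$. Thus, in each block, all active items except possibly the last belong to

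$$T=\{i:s_i=\lambda\}.$$

Let $M=|T|\ge1$. Let $T_j$ be the set of active items of $B_j$ that belong to $T$, and let $p_j=|T_j|/M$. Then $\sum_jp_j\le1$.

**Step 3: the value of an intent.** Let $\sigma=D(s)$. The exposures of all items sum to $W$, and at least $N$ items have score at least $\lambda$. By Definition 7, each item with score at most $\lambda$ has exposure at most $W/N$.

Condition on the intent $j$, and let $A=A_Y$. This set is independent of $\sigma$. It contains only active items of $B_j$, each with probability at most $\gamma$. We have

$$w_{\tau(A,\sigma)}\le w_{\tau(A\cap T,\sigma)}+w_{\tau(A\setminus T,\sigma)}.$$

The set $A\setminus T$ has at most one item, so the second term has expectation at most $W/N$.

We bound the expectation of the first term in two ways. Summing the exposures of the items of $T$ gives the bound $MW/N$. Alternatively, delete the items outside $T$, which can only improve the ranks of the others. By the first condition of Definition 7, the order induced on $T$ is uniform. Lemma 12 and Jensen's inequality then give the bound

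$$\mathbb E\,g\big(|A\cap T|/M\big)+2W/M\le g(\gamma p_j)+2W/M.$$

Since $\min\{M/N,2/M\}\le\sqrt{2/N}$, the value of intent $j$ is at most

$$g(\gamma p_j)+W\sqrt{2/N}+W/N\le g(\gamma p_j)+3W/\sqrt N.$$

**Step 4: conclusion.** Averaging over $j\sim v$ and using (10),

$$u(q_a,D(s))\le\gamma\rho_K(\gamma)\sum_jv_jw_j+\frac{3W}{\sqrt N}.$$

By (3) and (9), $u^*(q_a)\ge\gamma\sum_jv_jw_j\ge\gamma W_K/K$. Therefore

$$u(q_a,D(s))\le\Big(\rho_K(\gamma)+\frac{3KW}{\gamma W_K\sqrt N}\Big)u^*(q_a).\qquad\square$$

# C Proof of Corollary 10

By (4), we have $\rho\ge r$ as soon as there are $p_j\ge0$ with sum at most $1$ and $g(p_j)\ge rw_j$ for all $j\in[k]$.

**Point 1.** Let $c=1/(1+\ln W)\le1$ and $p_j=c\,w_j/W_j$. For $j\ge2$, we have $w_j/W_j\le\ln(W_j/W_{j-1})$, so $\sum_jp_j\le1$. Moreover, $p_j\le c/j$. Keeping the first $j$ terms in the first expression of (2),

$$g(p_j)\ge p_jW_j(1-p_j)^{j-1}\ge c\,w_j(1-c/j)^{j-1}\ge c\,e^{-c}\,w_j.$$

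For $j\ge2$, the last step uses $\ln(1-x)\ge-x/(1-x)$. Finally, $e^c\le1+2c$, so $ce^{-c}\ge1/(3+\ln W)$.

**Point 2.** Equation (4) reads $g^{-1}(\rho)=1/k$, and $g(x)=1-(1-x)^k$.

**Point 3.** Let $p_j=\frac1{2k}+\frac1{2j(j+1)}$ and $t_j=\min\{k,2j(j+1)\}$. Then $\sum_jp_j\le1$ and $t_jp_j\ge1/2$. Since $1+t_j\le(1+j)^3$, we also have $w_{t_j}\ge w_j/3$. Hence

$$g(p_j)\ge w_{t_j}\big(1-(1-p_j)^{t_j}\big)\ge\frac{1-e^{-1/2}}3\,w_j\ge\frac{w_j}8.$$

**Point 4, without noise.** We have $W\sim\ln k$ and $g(\gamma)/\gamma\to c_\gamma$, so $\beta\sim c_\gamma/\ln k$. In Theorem 4, take $K=\lfloor k/\ln^2k\rfloor$. Then $W_K\sim\ln k$ and $N\ge\lfloor\ln^2k\rfloor$. Since $w$ is nonincreasing, $\sum_{j\ge1}w_{jN+1}\le W/N\to0$. The two bounds of the theorem are thus asymptotically equal.

**Point 4, with noise.** Point 1 gives $\rho\ge(1-o(1))/\ln\ln k$. In Theorem 8, take $K=\lfloor k^{1/4}\rfloor$. Then $W/W_K$ is bounded and the error term is $O(k^{-1/8})$. It remains to bound $\rho_K(\gamma)$.

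For $x,z\in(0,1)$,

$$g(x)\le\frac{x\ln(1/x)}{1-x}\le x\ln(1/x)+x\le x\ln(1/z)+z.$$

The first step extends the sum in (2) to infinity, and the other two follow from $\ln\xi\le\xi-1$.

Fix $\eta\in(0,1/2]$ and let $z_j=\eta^2j^{-1-\eta}$, so that $\sum_jz_j\le2\eta$ and $\ln(1/z_j)\ge1$. Let $x_j$ be as in Appendix B, so that $g(x_j)=\gamma\rho_K(\gamma)/j$ and $\sum_jx_j=\gamma$. Apply the inequality above to $(x_j,z_j)$, divide by $\ln(1/z_j)$, and sum over $j$:

$$\gamma\rho_K(\gamma)\sum_{j\le K}\frac1{j\ln(1/z_j)}\le\gamma+2\eta.$$

As $k\to\infty$, the sum on the left is asymptotic to $\ln\ln k/(1+\eta)$. Hence

$$\limsup_{k\to\infty}\ \rho_K(\gamma)\ln\ln k\le(1+\eta)(1+2\eta/\gamma),$$

and we let $\eta\to0$. $\square$

# D Proof of Proposition 11

We use the concave closure of a submodular function and its standard comparison with independent sampling [6]. For $x\in\mathbb R^n_+$, let $F_y^+(x)$ be the maximum of $\mathbb E\,F_y(S)$ over random sets $S$ with $\mathbb P(i\in S)\le x_i$ for all $i$. This is a concave function of $x$. With $C$ and $\psi$ as in Section 4.1, define

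$$G_y(p)=\sum_t(w_t-w_{t+1})F_y^+(tp),\qquad\Phi(y,p)=F_y([n])-G_y(p)\ge0.$$

Let $I_t$ be the set of items seen in the first $t$ draws of an i.i.d. sequence from $p$.

**The surrogate controls the value.** Let $S$ attain $F_y^+(tp)$. For every set $I$, monotonicity and submodularity give

$$\sum_ip_i\big(F_y(I\cup\{i\})-F_y(I)\big)\ge\frac1t\,\mathbb E\sum_{i\in S}\big(F_y(I\cup\{i\})-F_y(I)\big)\ge\frac{F_y^+(tp)-F_y(I)}t.$$

Applying this to each of the first $t$ draws yields

$$\mathbb E\,F_y(I_t)\ge\big(1-(1-1/t)^t\big)F_y^+(tp)\ge(1-1/e)F_y^+(tp).$$

The first $t$ items in order of first appearance contain $I_t$. Hence $u(q,\mathrm{PL}(\ln p))\ge(1-1/e)\,\mathbb E_qG_Y(p)$.

**The optimum of the surrogate is large.** Let $\sigma$ be optimal for $q$, and let $d_y(j)=F_y(\sigma[j])-F_y(\sigma[j-1])$. Then $U(y,\sigma)=\sum_jw_jd_y(j)$. By submodularity, $F_y(I)\ge\sum_{j:\sigma(j)\in I}d_y(j)$ for every set $I$. The random set $I_t$ is feasible in the definition of $F_y^+(tp)$, so (2) gives

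$$G_y(p)\ge\sum_jd_y(j)\,g(p_{\sigma(j)}).$$

As $p$ tends to the vector $p^*$ of Proposition 9, the right-hand side tends to $\rho\,U(y,\sigma)$. Thus $\sup_p\mathbb E_qG_Y(p)\ge\rho\,u^*(q)$.

Combining the two parts, every $\delta$-minimizer of $\phi(q,\cdot)$ has value at least $(1-1/e)\rho\,u^*(q)-\delta$. $\square$
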